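# Distribution-free Robust Regression by Iterative Reweighting: A Sharp Sample Threshold and a Least-Squares Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that reweighting recovers a linear model from corrupted responses without any assumption on the tails or moments of the covariates. The locations of the corruptions must be independent of the covariates, but their values are arbitrary. Consider any corruption rate $\alpha<1/2$ and any distribution on $\mathbb R^d$ that gives every $k$-dimensional subspace mass at most $k/d$, such as any distribution with a density. Then
$$n=(1+o(1))\,\frac{d\ln d}{1-2\sqrt{\alpha(1-\alpha)}}$$
samples suffice for exact recovery in polynomial time. No estimator improves on this constant over the same class. The best previous bound for efficient distribution-free exact recovery was $\tilde O(d^3)$. With a constant factor more samples, our method converges linearly from any initialization, at the cost of polylogarithmically many least-squares solves. It replaces the truncation parameter of IRLS with a matrix that is learned from the residuals, and it succeeds whenever the clean points hold a *spectral majority*.

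## 1 Introduction

We observe covariates $x_1,\dots,x_n\in\mathbb R^d$ and responses $y_i=\langle x_i,w^*\rangle$, except that an adversary has rewritten some of the responses. The task is to find $w^*$. If nothing were rewritten, one least-squares solve would do so for any covariates that span $\mathbb R^d$. How much of this generality and speed must be given up for robustness?

Mukhoty, Gopakumar, Jain and Kar [1] proved that little speed is lost. Their algorithm STIR is a stagewise form of iteratively reweighted least squares (IRLS), and it converges linearly from any starting point. Their adversary is *partially adaptive*: it commits to the locations of the corruptions in advance, and picks their values after seeing the covariates and $w^*$. The guarantee needs sub-Gaussian covariates. The corruption rate it tolerates depends on the distribution, and is about $0.19$ for Gaussians.

Heavy-tailed features, rare categories, polynomial features and pairwise comparisons lie outside that theory. We show that against this adversary they can all be handled, up to the largest possible corruption rate, and we determine how many samples are needed.

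### 1.1 Our Contributions

1. **Global recovery for every design.** Our reweighting method tolerates every $\alpha<1/2$ on every design that contains $C_\alpha\log d$ disjoint bases of $\mathbb R^d$ (Theorem 2).
2. **Least-squares running time.** The number of least-squares solves is polylogarithmic in $n$. Conditioning and accuracy enter only through their logarithms.
3. **A sharp threshold.** We find the minimax sample complexity of exact recovery, including its leading constant, and attain it in polynomial time (Theorem 3).

**Table 1.** Guarantees when the corrupted locations are independent of the covariates, for fixed $\alpha$.

| Paper | Covariates | Corruption rate | Samples | Technique |
|---|---|---|---|---|
| Mukhoty et al. [1] | sub-Gaussian | about $0.19$ (Gaussian) | $O(d\log d)$ | reweighting |
| Chen et al. [2] | bounded, with a bounded model | $<1/2$ | depends on accuracy and norm bounds | semidefinite programs |
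| Diakonikolas et al. [3] | any density | $<1/2$ | $\tilde O(d^3)$ | rescaling, linear programs |
| **This paper** | **any density** | $<1/2$ | $O(d\log d)$ | **reweighting** |

The last two rows also have versions for distributions without a density, described below.

## 2 Related Work

**Robust Regression.** Hard thresholding [4] and STIR [1] are fast but rely on concentration of the covariates. The fast method of [5] also tolerates corrupted covariates, and assumes moment bounds. For Gaussian designs, $L_1$ regression withstands a fully adaptive adversary up to the rate $0.239$ [6], and the limits under dense noise are studied in [7]. For general designs with worst-case locations, the closely related subspace recovery problem is hard under the small set expansion hypothesis [8].

**Distribution-free Guarantees.** Two works are closest to ours.

Diakonikolas, Park and Tzamos [3] put the covariates in radial isotropic position and then run $L_1$ regression. If no hyperplane through the origin has mass above $1-\rho$, they need $\tilde O(d^3/(\rho(1-2\alpha)^2))$ samples. Under that assumption we need $O(d\log d/(\rho(1-2\alpha)^2))$. We take from them the ideas of rescaling the points and of recursing on dense subspaces.

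Chen, Koehler, Moitra and Yau [2] exploit the fact that randomly located outliers have a spectrally small Gram matrix. They impose this as a semidefinite constraint within alternating minimization, and reach the rate $1/2$ with a sum-of-squares relaxation. Our majority condition is a weighted form of theirs.

We expect that rescaling, combined with [2] or with $L_1$ row sampling [9], would also give an $O(d\log d)$ bound through a general convex solver, although we have not seen this stated. The fast algorithm and the sharp constant require the further arguments given here.

**IRLS Analyses.** Peng, Kümmerle and Vidal [10] prove global linear convergence of IRLS under a range space property, at a rate that deteriorates with $n$. Our contraction per stage is independent of $n$ and $d$.

**Tools.**

- Weights that bound leverage scores go back to Barthe and Forster [11, 12]. The capped form we use is from [13].
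- Averaged fixed-point iterations for such weights appear in [14], and high-accuracy scaling algorithms in [15, 16].
- Matrix multiplicative weights [17] was used for robust mean estimation in [18].
- Our choice of weights is suggested by the unimodality of the Cauchy location-scale likelihood [19].
- That $O(\log d)$ disjoint bases protect against random *erasures* is due to Karger [20].

## 3 Notation

We write $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and discard zero covariates. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We set $\|v\|_A^2=v^\top Av$ and $\langle A,C\rangle=\operatorname{tr}(AC)$.

For positive weights $s$, put $S=\operatorname{diag}(s)$ and $H_s=XSX^\top$. The *leverage scores* are $\tau_i(s)=s_i\,x_i^\top H_s^{-1}x_i$, and they sum to $d$. The divergence between Bernoulli laws is $\mathrm{KL}(\beta\|\alpha)$, and
$$c_\alpha:=1-2\sqrt{\alpha(1-\alpha)}=1-e^{-\mathrm{KL}(1/2\|\alpha)}\ \ge\ \tfrac12(1-2\alpha)^2 .$$

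All operation counts refer to exact real arithmetic with square roots. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and its argument.

## 4 Problem Formulation

**Noise Model.** The responses are $y=X^\top w^*+b+\varepsilon$. The corruption $b$ is supported inside a set $B$, whose complement we call $G$. The dense noise $\varepsilon$ is zero whenever we speak of exact recovery.

**Adversary Model.** Each index joins $B$ independently with probability $\alpha\in(0,1/2)$, independently of $X$. The adversary then sees $X$ and $B$ and chooses $w^*$, $b$ and $\varepsilon$. This includes Massart noise.

For i.i.d. covariates, our results also cover the adversary of [1], who fixes a set of at most $\alpha n$ indices in advance. The failure probability at most doubles. Indeed, after the data are shuffled, that set is uniform given its size and independent of $X$. Our success events are preserved when $B$ shrinks, and $\Pr[\mathrm{Bin}(n,\alpha)\ge\lfloor\alpha n\rfloor]\ge1/2$.

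The only property of the covariates that governs recovery is the following one.

**Definition 1 (Strength).** With $V$ ranging over the proper linear subspaces of $\mathbb R^d$, the *strengths* of a design and of a distribution are
$$\kappa(X)=\min_V\frac{|\{i:x_i\notin V\}|}{d-\dim V},\qquad \kappa(\mathcal D)=\inf_V\frac{\Pr_{x\sim\mathcal D}[x\notin V]}{d-\dim V}.$$

By Edmonds' base packing theorem, $\lfloor\kappa(X)\rfloor$ is the largest number of disjoint bases among the covariates. If $\mathcal D$ has a density, then $\kappa(\mathcal D)=1/d$, and $\kappa(X)=n/d$ almost surely for $n\ge d$. If hyperplanes have mass at most $1-\rho$, then $\kappa(\mathcal D)\ge\rho/d$.

The next condition plays the role that weighted strong convexity has in [1].

**Definition 2 (Spectral majority).** Weights $s$ with $H_s\succ0$ give the clean points a *spectral majority with margin* $\gamma\in(0,1]$ if
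$$\sum_{i\in B}s_ix_ix_i^\top\preceq\frac{1-\gamma}2\,H_s .$$

## 5 Proposed Methods

Two difficulties appear once the covariates are arbitrary.

*Situation 1: dominant points.* One point may outweigh all the others in some direction. If it is corrupted, the fit follows it and its residual looks small. Algorithm 1 prevents this by reducing weights until every leverage score is small. It never reads the responses.

> **Algorithm 1: BALANCE**
>
> **Input:** design $X$, target $\kappa$, slack $\xi\in(0,1]$.
>
> Set $h=1+\xi$ and $u^0=(1,\dots,1)$. For $t=0,1,2,\dots$:
>
> 1. Find $f_i$ with $F_i(u^t)\le f_i\le hF_i(u^t)$, where $F_i(u)=1/(x_i^\top H_u^{-1}x_i)$.
> 2. Set $u^{t+1}_i=\min\{1,\ f_i/(h^2\kappa)\}$.
> 3. If $h^{t+1}u_i^{t+1}\ge1$ for all $i$, return $s=\sum_{j\le t}h^ju^j\big/\sum_{j\le t}h^j$.

We then *whiten* the data, replacing $x_i$ by $\sqrt{s_i}H_s^{-1/2}x_i$, $y_i$ by $\sqrt{s_i}y_i$, and each model $w$ by $H_s^{1/2}w$. Afterwards $XX^\top=I$ and $\|x_i\|^2=\tau_i(s)$.

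*Situation 2: no common scale.* Even after whitening, a model error of norm $R$ may produce residuals of size $R/\sqrt n$ on all points, or of size $R\sqrt{d/n}$ on only $n/d$ points. Both can occur at once in different directions. A truncation level suited to one is off by a factor $\sqrt d$ for the other.

Algorithm 2 therefore gives point $i$ its own squared scale $x_i^\top Qx_i$. It increases $Q$ in directions where the reweighted points retain less than half of the Gram matrix, and decreases $Q$ where they retain more.

> **Algorithm 2: SMIR (Stagewise Matrix-scaled Iterative Reweighting)**
>
> **Input:** whitened data, any model $w^0$, margin $\gamma$, number of stages $K$.
>
> Set $T=\lceil16\ln(ed)/\gamma^2\rceil$ and $R_0=3\|y-X^\top w^0\|$. If $R_0=0$, return $w^0$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $r=y-X^\top w^k$ and $Y_1=0$.
> 2. For $t=1,\dots,T$:
>    - Let $Q_t=(R_k^2/d)\exp(Y_t)$, and find $v_i\in(1\pm\gamma/8)\,x_i^\top Q_tx_i$.
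>    - Set the weights $a_i=v_i/(v_i+r_i^2)$.
>    - Set $g_t=\sum_ia_ir_ix_i$ and $N_t=\frac12I-\sum_ia_ix_ix_i^\top$.
>    - Set $Y_{t+1}=Y_t+\frac\gamma2N_t$.
> 3. Set $w^{k+1}=w^k+\frac{\gamma}{2T}\sum_tg_t$ and $R_{k+1}^2=(1-\gamma^2/8)R_k^2$.
> 4. If $\|w^{k+1}-w^j\|>2R_j$ for some $j\le k$, return $w^k$.
>
> Return $w^K$.

The vector $g_t$ is the least-squares fit to the shrunken residuals $a_ir_i$. Step 4 is a Lepski-type stopping rule, which removes any need to know the noise level.

## 6 Cauchy Weights Turn a Majority into a Descent Direction

The weights $a_i=1/(1+r_i^2/v_i)$ are those of the Cauchy loss. That loss is not convex, but its weights satisfy an inequality that remains useful for every positive margin.

**Lemma 1.** *Suppose the data are whitened and have a spectral majority with margin $\gamma$. Take any model $w$ and any $Q\succ0$. Define $r,v,a,g,N$ as in Algorithm 2, and let $\Delta=w^*-w$. Then*
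$$2\langle g,\Delta\rangle\ \ge\ \frac\gamma2\|\Delta\|^2+\frac{3\gamma}8\operatorname{tr}Q+\langle N,\,Q-\Delta\Delta^\top\rangle-\|\varepsilon\|^2,\qquad \|g\|^2\le\tfrac12\operatorname{tr}Q .$$

*Proof.* Let $z_i=\langle x_i,\Delta\rangle$. The identity
$$(z^2+v)(r^2+v)-v(z-r)^2=(zr+v)^2$$
gives $a_i(z_i-r_i)^2\le z_i^2+v_i$, whatever the value of $r_i$. On $G$ we have $r_i=z_i+\varepsilon_i$, so there $a_i(z_i-r_i)^2\le\varepsilon_i^2$. Hence
$$\sum_ia_i(z_i-r_i)^2\le\|\varepsilon\|^2+\sum_{i\in B}(z_i^2+v_i).$$
Expand the left side and use $a_ir_i^2=(1-a_i)v_i$ to get
$$2\langle g,\Delta\rangle\ge\sum_i(a_i-1_{i\in B})z_i^2+\sum_i(1-a_i-1_{i\in B})v_i-\|\varepsilon\|^2 .$$

By the majority condition, the first sum is at least $\frac\gamma2\|\Delta\|^2-\Delta^\top N\Delta$. The coefficients in the second sum lie in $[-1,1]$, so replacing $v_i$ by $x_i^\top Qx_i$ changes it by at most $\frac\gamma8\operatorname{tr}Q$. After this replacement, the majority condition bounds it below by $\frac\gamma2\operatorname{tr}Q+\langle N,Q\rangle$. This proves the first claim.

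Since $\|X\|=1$, we also have
$$\|g\|^2\le\sum_ia_i^2r_i^2=\sum_ia_i(1-a_i)v_i\le\tfrac14\sum_iv_i\le\tfrac12\operatorname{tr}Q.\qquad\square$$

Apart from the noise, only the term $\langle N,Q-\Delta\Delta^\top\rangle$ can be negative. It compares our scale matrix with the unknown ideal one, $\Delta\Delta^\top$. Since it is linear in both, a regret bound controls its average over a stage.

## 7 Convergence Analysis

In the following theorem, $\chi$ is the smallest number such that some weights in $[1/\chi,1]$ have all leverage scores at most $1/((1+\xi)^2\kappa)$.

**Theorem 2.** *Let $X$ be any design, let $\xi\in(0,1]$, and let $0<\kappa\le\kappa(X)/(1+\xi)^3$. Fix $\beta\in(\alpha,1/2)$ and put $\gamma=1-2\beta$. Run BALANCE and then SMIR. With probability at least*
$$1-d\,e^{-\kappa\,\mathrm{KL}(\beta\|\alpha)}$$
*over $B$, the output satisfies, for all $w^*$, $b$, $\varepsilon$, $w^0$ and $K$,*
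$$\|\hat w-w^*\|_{H_s}\le9\max\Big\{e^{-\gamma^2K/16}\,\|y-X^\top w^0\|_S,\ \ \frac{\|\varepsilon\|_S}{\sqrt\gamma}\Big\}.\tag{1}$$
*The weights lie in $(0,1]$, and all but $(1+\xi)^2\kappa d$ of them equal $1$. A randomized implementation, which fails with probability at most $\delta$ on each input, uses*
$$\tilde O\big(\xi^{-3}(1+\ln\chi)+\gamma^{-5}K\big)$$
*weighted least-squares solves with design $X$, together with vector operations.*

**Global Convergence.** The starting model is arbitrary, and no bound on $\|w^*\|$ is needed. For fixed $\gamma$, a constant number of stages halves the first term of (1). All solves inside SMIR use the same matrix. Lemma 6 turns this convergence into exact recovery.

**Breakdown Point.** Take $\xi=1$ and $\beta=\frac12(\alpha+\frac12)$. By Pinsker's inequality, $\kappa=8\ln(d/\delta)/(1-2\alpha)^2$ gives failure probability at most $\delta$. Thus every $\alpha<1/2$ is tolerated.

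Letting $\beta\to1/2$ and $\xi\to0$ instead shows that strength $(1+o(1))\ln d/\mathrm{KL}(\frac12\|\alpha)$ is enough. This is exactly what majority voting needs when each coordinate of $w^*$ is measured repeatedly (Appendix C.3). No design is asymptotically harder than that one, even for efficient algorithms.

**Conditioning.** The parameter $\chi$ affects only the cost of BALANCE. For rational $X$, $\ln\chi$ is polynomial in the input length and $1/\xi$. If $\|x_i\|\le R_X$, and every subset of at least $n-4\kappa d$ points has Gram matrix at least $\lambda I$, then $\chi\le\max\{1,4\kappa R_X^2/\lambda\}$. Both facts follow from Lemma 7.

**Pairwise Comparisons.** Suppose the responses are differences $w^*_u-w^*_v$ along the edges of a graph with one grounded vertex. Then $\kappa(X)$ is at least half the edge connectivity. Theorem 2 therefore applies to every graph of connectivity $C_\alpha\log d$, with no expansion assumption, and each solve is a Laplacian system.

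### 7.1 Proof Outline

BALANCE makes all leverage scores at most $1/\kappa$ (Lemma 8). Its weights do not depend on $B$, so a matrix Chernoff bound gives a spectral majority (Lemma 9). The analysis of SMIR is deterministic from that point. Lemma 1 and a regret bound show that each stage moves the model into a smaller ball around $w^*$ (Lemmas 4 and 5).

The analysis in [1] needs concentration uniformly over all the weights that the algorithm might generate. Here one matrix inequality, for one weight vector, covers the whole execution. This is why no distributional assumption is needed.

### 7.2 The Sample Threshold

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and $\zeta\in(0,1)$. Let the covariates be i.i.d. from $\mathcal D$, and let $\varepsilon=0$.*

*(a) There is an algorithm that uses $\mathrm{poly}(n,d)$ arithmetic operations, does not know $\mathcal D$, and for every $\mathcal D$ returns $w^*$ exactly with probability at least*
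$$1-d\exp\big(-(1-\zeta)\,c_\alpha\,\kappa(\mathcal D)\,n\big).$$

*(b) For every $\kappa\in(0,1/d]$ there are a distribution with $\kappa(\mathcal D)=\kappa$, a random $w^*$ and an adversary with the following property. If $n\le(1-\zeta)\ln d/(c_\alpha\kappa)$, then every estimator returns $w^*$ with probability $o(1)$ as $d\to\infty$.*

The minimax sample complexity over distributions of strength $\kappa$ is thus $(1+o(1))\ln d/(c_\alpha\kappa)$, with or without a limit on computation. The abstract states the case $\kappa=1/d$.

For fixed $\alpha$, the bound is also within $O(\log d)$ of optimal for each individual $\mathcal D$. To see this, choose $V$ with $\Pr[x\notin V]\le2\kappa(\mathcal D)(d-\dim V)$. A spanning sample has at least $d-\dim V$ points outside $V$. By Markov's inequality, $n$ covariates span $\mathbb R^d$ with probability at most $2n\kappa(\mathcal D)$.

Theorem 2 alone does not give the sharp constant, because a random sample covers some subspaces more thinly than others. The algorithm in (a) splits the sample into pieces of uniform density and runs SMIR on each. If a constant factor more samples is available, no splitting is needed: Lemma 10 gives $\kappa(X)\ge n\kappa(\mathcal D)/2$ with probability at least $1-de^{-n\kappa(\mathcal D)/7}$, and Theorem 2 applies directly.

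### 7.3 Corruptions and Dense Noise

Use the parameters in the first paragraph on the breakdown point, and let $J=\{i:s_i=1\}$. This set is known to the algorithm and omits $O(d\ln(d/\delta)/(1-2\alpha)^2)$ points. Once the noise term dominates (1),
$$\sum_{i\in J}\langle x_i,\hat w-w^*\rangle^2\le\frac{162}{1-2\alpha}\|\varepsilon\|^2 ,$$
even if the adversary chooses $\varepsilon$. For stochastic noise and small $\alpha$, the bounds of [2] are finer.

The factor $1/\sqrt\gamma$ in (1) is optimal given only a spectral majority. Take $d=1$ and $x_i=1$. Let $(1-\gamma)n/2$ responses equal $0$, as many equal $2$, and the rest equal $1$. Both $w^*=0$ and $w^*=2$ explain these data with margin $\gamma$ and $\|\varepsilon\|^2=\gamma n$. Every estimate is at distance at least $\sqrt n=\|\varepsilon\|/\sqrt\gamma$ from one of them in the norm of (1).

The lower bound in Theorem 3 uses a discrete distribution. It persists for smooth densities as soon as any dense noise is allowed (Appendix C.3).

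## 8 Conclusion and Future Work

Against a partially adaptive adversary, reweighting needs no concentration assumption. It reaches the breakdown point $1/2$ in polylogarithmically many least-squares solves, and it attains the minimax sample threshold in polynomial time.

One case remains unresolved. If the covariates are in general position and the clean responses are exact, exhaustive search succeeds with $d/(1-2\alpha)$ samples. Our lower bound does not apply to that case, and we do not know whether $O(d)$ samples suffice there in polynomial time. We have also not optimized the powers of $1/\gamma$, analyzed finite precision, or run experiments.

## Appendix A. Convergence Analysis: Supplementary Details

Throughout this appendix, the data are whitened and have a spectral majority with margin $\gamma$.

**Lemma 4 (One stage).** *If $\|w^k-w^*\|\le R_k$ and $\|\varepsilon\|^2\le\gamma R_k^2/8$, then $\|w^{k+1}-w^*\|\le R_{k+1}$.*

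*Proof.* Write $R=R_k$, $\Delta=w^*-w^k$ and $\eta=\gamma/2$. Let $\bar g$ and $\bar q$ be the averages of $g_t$ and $\operatorname{tr}Q_t$ over $t\le T$. Also put $Q_{T+1}=(R^2/d)\exp(Y_{T+1})$.

We have $\|N_t\|\le1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+C}\le\operatorname{tr}(e^Ae^C)$, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\operatorname{tr}Q_{t+1}\le\operatorname{tr}Q_t+\eta\langle N_t,Q_t\rangle+\tfrac{\eta^2}4\operatorname{tr}Q_t .$$
Summing over $t$ and using $\operatorname{tr}Q_1=R^2$,
$$\eta\sum_t\langle N_t,Q_t\rangle\ge\operatorname{tr}Q_{T+1}-R^2-\tfrac{\eta^2}4T\bar q .$$
On the other hand,
$$\lambda_{\max}(Y_{T+1})\le\ln\frac{d\operatorname{tr}Q_{T+1}}{R^2}\le\ln d+\frac{\operatorname{tr}Q_{T+1}}{R^2}.$$
Since $\|\Delta\|\le R$, it follows that
$$\eta\sum_t\Delta^\top N_t\Delta=\Delta^\top Y_{T+1}\Delta\le R^2\ln d+\operatorname{tr}Q_{T+1}.$$
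Subtracting and dividing by $\eta T$ yields the regret bound
$$\frac1T\sum_t\langle N_t,Q_t-\Delta\Delta^\top\rangle\ge-\frac{R^2\ln(ed)}{\eta T}-\frac\eta4\bar q\ge-\frac\gamma8(R^2+\bar q).$$

Now average Lemma 1 over $t$. This gives $\|\bar g\|^2\le\bar q/2$ and
$$2\langle\bar g,\Delta\rangle\ge\frac\gamma2\|\Delta\|^2+\frac\gamma4\bar q-\frac\gamma8R^2-\|\varepsilon\|^2 .$$
When we expand the new error, the terms in $\bar q$ cancel:
$$\Big\|\Delta-\frac\gamma2\bar g\Big\|^2\le\Big(1-\frac{\gamma^2}4\Big)\|\Delta\|^2+\frac{\gamma^2}{16}R^2+\frac\gamma2\|\varepsilon\|^2\le\Big(1-\frac{\gamma^2}8\Big)R^2.\qquad\square$$

**Lemma 5 (All stages).** *The output of SMIR satisfies (1).*

*Proof.* Let $\rho=\|y-X^\top w^0\|$, so that $R_0=3\rho$. Since $\sum_{i\in G}x_ix_i^\top\succeq I/2$, we have $\|w^0-w^*\|\le\sqrt2(\rho+\|\varepsilon\|)$.

Suppose first that $\rho\le\|\varepsilon\|$. Step 4 keeps the output within $2R_0$ of $w^0$, so its error is at most $(6+2\sqrt2)\|\varepsilon\|\le9\|\varepsilon\|$.

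Otherwise $\|w^0-w^*\|\le R_0$. Let $m$ be the first index with $R_m^2<8\|\varepsilon\|^2/\gamma$, or $m=K$ if no index up to $K$ has this property. Lemma 4 gives $\|w^j-w^*\|\le R_j$ for all $j\le m$. By the triangle inequality, Step 4 rejects none of these iterates. The output is therefore within $2R_m$ of $w^m$, and its error is at most
$$3R_m\le\max\{9e^{-\gamma^2K/16}\rho,\ 9\|\varepsilon\|/\sqrt\gamma\}.$$
Undoing the whitening gives (1). $\square$

**Lemma 6 (Exact recovery).** *If $\varepsilon=0$, then $w^*$ can be found exactly with at most $|B|$ runs of SMIR, each with $O(\gamma^{-2}\ln(2n))$ stages, whatever the magnitudes of the corruptions.*

*Proof.* Let $w^0$ be the least-squares fit and $\rho$ the norm of its residual. If $\rho=0$, then $w^0=w^*$, because the clean covariates span $\mathbb R^d$.

Otherwise $\rho\le\|b\|$, so some $|b_i|\ge\rho/\sqrt n$. Run SMIR until (1) guarantees error at most $\rho/(3\sqrt n)$. As $\|x_i\|\le1$, every clean residual is then at most $\rho/(3\sqrt n)$ in magnitude, while some corrupted residual is at least $2\rho/(3\sqrt n)$.

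Delete all points whose residual exceeds $\rho/(2\sqrt n)$ in magnitude. This removes at least one corrupted point and no clean one. The majority condition is equivalent to
$$(1+\gamma)\sum_{i\in B}x_ix_i^\top\preceq(1-\gamma)\sum_{i\in G}x_ix_i^\top,$$
so it survives the deletion. Whiten again and repeat. $\square$

## Appendix B. Establishing a Spectral Majority

The next lemma is in essence known [11, 12, 13]. We prove it in order to bound $\chi$.

**Lemma 7.** *If $0<\kappa_1<\kappa(X)$, there is $s^*\in(0,1]^n$ with $\tau_i(s^*)\le1/\kappa_1$ for all $i$, with equality whenever $s_i^*<1$. In particular, at most $\kappa_1d$ weights are below $1$. With $J$ ranging over the bases among the covariates,*
$$\sum_i\ln\frac1{s_i^*}\le\Big(\frac1{\kappa_1}-\frac1{\kappa(X)}\Big)^{-1}\ln\frac{\det(XX^\top)}{\min_J\det(X_J)^2}.$$

*Proof.* For $t\in[0,\infty)^n$, let
$$\phi(t)=\ln\det\Big(\sum_ie^{-t_i}x_ix_i^\top\Big)+\frac1{\kappa_1}\sum_it_i .$$
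Choose a basis $J$ greedily in increasing order of $t_i$. For $\lambda\ge0$, let $V_\lambda=\operatorname{span}\{x_i:t_i\le\lambda\}$. Then
$$|\{i\in J:t_i>\lambda\}|=d-\dim V_\lambda\le\frac{|\{i:t_i>\lambda\}|}{\kappa(X)} .$$
Integrating over $\lambda$ gives $\sum_{i\in J}t_i\le\sum_it_i/\kappa(X)$. Keeping only the points of $J$ in the determinant,
$$\phi(t)\ge\ln\det(X_J)^2+\Big(\frac1{\kappa_1}-\frac1{\kappa(X)}\Big)\sum_it_i .$$
So $\phi$ has a minimizer $t^*$. Put $s_i^*=e^{-t_i^*}$. The displayed bound follows from $\phi(t^*)\le\phi(0)$. Finally, $\partial_i\phi=1/\kappa_1-\tau_i$ is nonnegative at $t^*$, and it vanishes where $t_i^*>0$. $\square$

Take $\kappa_1=(1+\xi)^2\kappa$. The displayed bound gives the first claim about $\chi$ in Section 7. For the second, the points with $s_i^*=1$ ensure $H_{s^*}\succeq\lambda I$. Every other point then has $s_i^*=1/(\kappa_1x_i^\top H_{s^*}^{-1}x_i)\ge\lambda/(\kappa_1R_X^2)$.

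**Lemma 8.** *Under the hypotheses of Theorem 2, BALANCE stops within $1+2\xi^{-1}\ln\chi$ rounds. Its output satisfies $\tau_i(s)\le1/\kappa$ and $0<s_i\le1$ for all $i$. At most $h^2\kappa d$ of its weights are below $1$.*

*Proof.* The formula
$$F_i(u)=\min\Big\{\sum_ju_j\langle x_j,v\rangle^2:\ \langle x_i,v\rangle=1\Big\}$$
shows that $F$ is monotone, homogeneous and superadditive. Also $\tau_i(u)=u_i/F_i(u)$. Vector inequalities below are entrywise.

Let $s^*\in(0,1]^n$ be any weights with leverage scores at most $1/(h^2\kappa)$. If $u^t\ge s^*$, then $F(u^t)\ge h^2\kappa s^*$, and so $u^{t+1}\ge s^*$. Hence $s^*\le u^t\le1$ for all $t$.

Choosing $s^*$ as in the definition of $\chi$ shows that the algorithm stops once $h^{t+1}\ge\chi$. Choosing it as in Lemma 7 bounds the number of weights below $1$.

At termination, put $\sigma=\sum_{j\le t}h^ju^j$. Steps 1 and 2 give $F(u^j)\ge h\kappa u^{j+1}$. Therefore
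$$F(\sigma)\ge\sum_{j\le t}h^jF(u^j)\ge\kappa\big(\sigma-u^0+h^{t+1}u^{t+1}\big)\ge\kappa\sigma ,$$
where the last step is the stopping rule. The output $s$ is a multiple of $\sigma$. $\square$

We use the following inequality [21, Lemma 3.4]. For independent bounded random symmetric matrices $Z_i$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{Z_i}\Big).\tag{2}$$

**Lemma 9.** *Let $s$ be independent of $B$, with all $\tau_i(s)\le1/\kappa$, and let $\alpha<\beta<1/2$. Then $s$ gives a spectral majority with margin $1-2\beta$, except with probability $de^{-\kappa\mathrm{KL}(\beta\|\alpha)}$.*

*Proof.* Whiten the data and fix $\theta>0$. Let $Z_i=\theta\kappa1_{i\in B}\,x_ix_i^\top$ and $\psi(z)=\ln(1-\alpha+\alpha e^{\theta z})$. The function $\psi$ is convex with $\psi(0)=0$, and $\kappa\tau_i\le1$. Hence
$$\ln\mathbb Ee^{Z_i}=\frac{\psi(\kappa\tau_i)}{\tau_i}x_ix_i^\top\preceq\kappa\psi(1)\,x_ix_i^\top .$$
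The right sides sum to $\kappa\psi(1)I$. By (2) and Markov's inequality,
$$\Pr\Big[\lambda_{\max}\Big(\sum_{i\in B}x_ix_i^\top\Big)\ge\beta\Big]\le d\,e^{-\kappa(\theta\beta-\psi(1))}.$$
The supremum of $\theta\beta-\psi(1)$ over $\theta>0$ is $\mathrm{KL}(\beta\|\alpha)$. $\square$

Lemmas 5, 8 and 9 prove Theorem 2, apart from the count of solves in Appendix D.

## Appendix C. The Sample Threshold: Supplementary Details

### C.1 Splitting the Sample by Density

We use the principal partition of the covariates [22]. Start with $V_0=\{0\}$. Given $V_{j-1}\ne\mathbb R^d$, choose a subspace $V_j\supsetneq V_{j-1}$ that maximizes
$$\kappa_j=\frac{|\{i:x_i\in V_j\setminus V_{j-1}\}|}{d_j},\qquad d_j=\dim V_j-\dim V_{j-1}.$$
Stop when $V_j=\mathbb R^d$. Maximality gives $\kappa_1\ge\kappa_2\ge\cdots$.

This flag can be computed in polynomially many operations. Each ratio has $O(nd)$ possible values. A candidate value $c$ is tested by minimizing the submodular function $c\operatorname{rank}(J)-|J|$ over sets $J$ of remaining points, with ranks taken modulo $V_{j-1}$ [23].

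The *$j$th piece* consists of the points of $V_j\setminus V_{j-1}$, projected onto $V_j\cap V_{j-1}^\perp$. By maximality, a $k$-dimensional subspace contains at most $\kappa_jk$ of its $\kappa_jd_j$ points. The piece therefore has strength $\kappa_j$.

**Lemma 10.** *For $n$ i.i.d. covariates from $\mathcal D$ and any $L>0$, both $\mathbb E\sum_jd_je^{-L\kappa_j}$ and $\mathbb Ee^{-L\k(X)}$ are at most*
$$d\exp\big(-(1-e^{-L})\,n\kappa(\mathcal D)\big),$$
*where $\k(X)$ stands for the strength $\kappa(X)$. In particular, $\Pr[\kappa(X)\le n\kappa(\mathcal D)/2]\le de^{-n\kappa(\mathcal D)/7}$.*

*Proof.* Fix an invertible matrix $A$. Let $p_i=Ax_i/\|Ax_i\|$, with $p_i=0$ if $x_i=0$, and put $U=\sum_ip_ip_i^\top$.

*Step 1: comparison with a spectrum.* The trace of $U$ on $AV_j$ is at least the number of nonzero points in $V_j$. So the largest $\dim V_j$ eigenvalues of $U$ sum to at least $\sum_{l\le j}d_l\kappa_l$, with equality for the last $j$.

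Consider the vector that lists each $\kappa_j$ exactly $d_j$ times. Its partial sums are linear between the indices $\dim V_j$, while those of the decreasingly sorted eigenvalues are concave. The spectrum of $U$ therefore majorizes this vector. Karamata's inequality gives
$$\sum_jd_je^{-L\kappa_j}\le\operatorname{tr}e^{-LU}.$$
For any subspace $V$, the trace of $U$ on $(AV)^\perp$ is at most $|\{i:x_i\notin V\}|$. Thus $\kappa(X)\ge\lambda_{\min}(U)$, and $e^{-L\kappa(X)}\le\operatorname{tr}e^{-LU}$ as well.

*Step 2: expectation.* Suppose that $\mathbb Ep_1p_1^\top\succeq\kappa'I$. Since $e^{-Lp_ip_i^\top}=I-(1-e^{-L})p_ip_i^\top$, inequality (2) gives
$$\mathbb E\operatorname{tr}e^{-LU}\le d\exp\big(-(1-e^{-L})n\kappa'\big).$$

*Step 3: choice of $A$.* We may assume $\kappa(\mathcal D)>0$. Fix $0<\kappa'<\kappa(\mathcal D)$, and let $\mathcal D_m$ be the empirical distribution of $m$ draws from $\mathcal D$. Linear subspaces have finite VC dimension, so $\kappa(\mathcal D_m)>\kappa'$ with probability tending to $1$.

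On that event, Lemma 7 gives weights $s$ on the $m$ points with leverage scores at most $1/(m\kappa')$. With $A=H_s^{-1/2}$,
$$I=\sum_{i\le m}\tau_ip_ip_i^\top\preceq\frac1{m\kappa'}\sum_{i\le m}p_ip_i^\top .$$
So Steps 1 and 2 apply to $n$ draws from $\mathcal D_m$. The unconditional law of these draws is within total variation $n^2/m$ of $\mathcal D^n$. The two quantities in the lemma lie in $[0,d]$ and do not depend on $A$. Let $m\to\infty$ and then $\kappa'\to\kappa(\mathcal D)$.

The last claim is Markov's inequality with $L=\ln2$, since $(1-\ln2)/2>1/7$. $\square$

### C.2 Proof of Theorem 3(a)

Put $L=(1-\zeta)\mathrm{KL}(\frac12\|\alpha)$. Choose constants $\beta\in(\alpha,1/2)$ and $\xi\in(0,1]$ with $\mathrm{KL}(\beta\|\alpha)\ge(1+\xi)^3L$.

Compute the pieces. On each piece with $\kappa_j>0$, find weights whose leverage scores are at most $(1+\xi)^3/\kappa_j$. BALANCE does this at a cost that depends on $\ln\chi$.

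To remove that dependence, use the following result of [15]. Given a rank-$d$ design, positive targets $c_i$ summing to $d$, and an accuracy $\epsilon'$, an algorithm with $\mathrm{poly}(n,\log(1/\epsilon'))$ operations returns one of two things: weights with $|\tau_i-c_i|\le\epsilon'$ for all $i$, or a set $J$ with $\operatorname{rank}(X_J)<\sum_{i\in J}c_i$. On the $j$th piece, with $c_i=1/\kappa_j$, no such set exists. Take $\epsilon'=\xi/n$.

The pieces and weights do not depend on $B$. By Lemma 9, given $X$, the probability that some piece lacks a majority with margin $1-2\beta$ is at most $\sum_jd_je^{-L\kappa_j}$. This bound also covers samples that do not span $\mathbb R^d$, since then some $\kappa_j=0$. Concavity gives $1-e^{-L}\ge(1-\zeta)c_\alpha$, so Lemma 10 yields the stated failure probability.

Suppose every piece has such a majority, and process the pieces in order. Once the projection of $w^*$ on $V_{j-1}$ is known, subtract its contribution from the responses of piece $j$. What remains is a regression problem for the projection of $w^*$ on $V_j\cap V_{j-1}^\perp$, with the same corrupted locations. Lemma 6 solves it exactly, with matrix exponentials replaced by the Taylor polynomials of Appendix D. $\square$

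### C.3 Lower Bounds

*Proof of Theorem 3(b).* Let $\mathcal D$ give mass $\kappa$ to each standard basis vector $e_j$, and the remaining mass to $0$. A $k$-dimensional subspace contains at most $k$ of the $e_j$, so $\kappa(\mathcal D)=\kappa$.

Draw $w^*$ uniformly from $\{\pm1\}^d$. We may assume $n\ge d/2$, since otherwise half of the coordinates are unobserved. Choose $\alpha'\in(0,\alpha)$ with $c_{\alpha'}\le(1+\zeta/4)c_\alpha$. The adversary negates each response independently with probability $\alpha'$. This is allowed in our model, and with probability $1-o(1)$ in that of [1].

Put $\lambda=(1-\zeta/2)\ln d/c_\alpha$, and give the estimator $\mathrm{Poisson}(\lambda/\kappa)$ samples. With probability $1-o(1)$ this is at least $n$, so it suffices to treat this experiment. The coordinates are now independent. Each receives $\mathrm{Poisson}((1-\alpha')\lambda)$ correct votes and, independently, $\mathrm{Poisson}(\alpha'\lambda)$ wrong ones.

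Let $k=\lfloor\lambda\sqrt{\alpha'(1-\alpha')}\rfloor$. By Stirling's formula, both counts equal $k$ with probability
$$q=e^{-\lambda}\frac{(\alpha'(1-\alpha')\lambda^2)^k}{(k!)^2}=e^{-c_{\alpha'}\lambda-O(\ln\lambda)}\ge d^{-1+\zeta/4-o(1)}.$$
The posterior of $w^*$ is a product over coordinates, and it is uniform on every tied coordinate. Any estimator is therefore correct with probability at most $(1-q/2)^d=o(1)$. $\square$

*Fixed designs.* Measure each coordinate exactly $\kappa$ times, with $\kappa$ even, and negate the responses in $B$. This design has strength $\kappa$. Each coordinate is tied with probability at least $e^{-\kappa\mathrm{KL}(1/2\|\alpha)}/(\kappa+1)$. By the same argument, recovery is impossible when $\kappa\le(1-\zeta)\ln d/\mathrm{KL}(\frac12\|\alpha)$.

*Smooth densities.* In the first construction, take $\kappa=1/d$. Add $\nu z_i$ to each covariate, with independent standard Gaussian $z_i$, and leave the responses unchanged. The covariates now have a smooth density, and the data follow our model with dense noise $\varepsilon_i=-\nu\langle z_i,w^*\rangle$. The $z_i$ carry no information about $w^*$. Below the threshold, every estimator thus achieves $\|\hat w-w^*\|_\infty<1$ only with probability $o(1)$, however small $\nu>0$ is.

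## Appendix D. Counting Least-Squares Solves

In whitened coordinates, let $P=X^\top X$. In the original coordinates $P=S^{1/2}X^\top H_s^{-1}XS^{1/2}$, so applying $P$ to a vector costs one weighted least-squares solve. Storing each model through its fitted values avoids explicit whitening. Step 3 of SMIR is then one application of $P$.

We use the Johnson–Lindenstrauss lemma in the manner of [24]. Multiplying a matrix with $n$ rows by $O(\epsilon'^{-2}\ln(n/\delta'))$ independent Gaussian vectors estimates all its squared row norms to a factor $1\pm\epsilon'$, with probability at least $1-\delta'$. We draw fresh vectors for each estimate and take $\delta'=\delta/(2m^2)$ for the $m$th one. The total failure probability is at most $\delta$.

**BALANCE.** The leverage scores are the squared row norms of the current $P$, and $F_i(u)=u_i/\tau_i(u)$. Each round therefore costs $\tilde O(\xi^{-2})$ solves. Lemma 8 bounds the number of rounds.

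**SMIR.** Since $I=XX^\top$, we have $Y_t=XCX^\top$ for a known diagonal matrix $C$. Moreover,
$$\|Y_t\|\le\Lambda:=\gamma T/4=O(\gamma^{-1}\ln(ed)).$$
A Taylor polynomial $p$ of degree $O(\Lambda+\ln(1/\gamma))$ approximates $e^{z/2}$ on $[-\Lambda,\Lambda]$ with relative error at most $\gamma/100$. Hence $\|p(Y_t)x_i\|^2$ is within a factor $1\pm\gamma/40$ of $x_i^\top e^{Y_t}x_i$.

This quantity is the squared norm of the $i$th row of the symmetric matrix
$$X^\top p(Y_t)X=p(PC)P .$$
Applying that matrix to a vector takes $\deg p+1$ solves. All the $v_i$ are thus obtained with $\tilde O(\gamma^{-3})$ solves. A stage has $T=\tilde O(\gamma^{-2})$ iterations, so $K$ stages cost $\tilde O(\gamma^{-5}K)$ solves. This completes the proof of Theorem 2. $\square$
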